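# A Converse to the Convergence Theorem for the Generalized Conditional Gradient Method and its Application to Iterative Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the generalized conditional gradient method with exact line-search for minimizing $F+\Phi$ in a Hilbert space, where $F$ is continuously differentiable and $\Phi$ is proper, convex, lower semi-continuous and of superlinear growth. Bredies, Lorenz and Maass proved subsequential convergence to stationary points, without uniform continuity of $F'$, if the sub-level sets of $\Phi$ are compact.

We show that their theorem holds for no other $\Phi$. Whenever a sub-level set is not compact, the method fails for some Lipschitz continuous, in general non-convex, $F$ of class $C^\infty$. For the classical Frank–Wolfe method on an arbitrary non-compact, closed, bounded and convex set, $F$ can be chosen strictly convex, and the function values stay above the minimum. For iterative shrinkage with line-search, weighted $\ell^p$ penalties ($1\le p\le2$) and smooth Lipschitz non-linear operators, convergence holds for all coercive, strictly convex problems exactly when the weights tend to infinity.

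## 1 Introduction

Optimal control and the theory of inverse problems both lead to minimization problems in infinite-dimensional spaces. There, a continuous derivative need not be uniformly continuous on bounded sets, and convergence proofs for descent methods have to make up for this. For the generalized conditional gradient method, Bredies, Lorenz and Maass [6] offer two ways. One may assume uniform continuity of the derivative of the smooth part $F$, or compactness of the sub-level sets of the convex part $\Phi$.

Many standard choices of $\Phi$ lack this compactness, among them balls, box constraints in $L^2$ and the unweighted $\ell^1$ penalty. Since they have other good properties, such as uniform convexity or separability, one may hope to extend the second result to some of them.

We present two main results, both for the exact line-search used in [6]. The first says that no such extension exists: for *every* admissible $\Phi$ with a non-compact sub-level set, the method fails for some smooth Lipschitz functional $F$, in general non-convex (Theorem 1). The second says that for constrained problems even convexity does not help. On *every* non-compact, closed, bounded and convex set $U$ there is a strictly convex, $1$-Lipschitz $F\in C^\infty$ and a starting point with
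$$F(u_n)-\min_UF\ \ge\ \chi(U)/3000\qquad\text{for all }n,$$
where $\chi(U)>0$ is the Hausdorff measure of non-compactness (Theorem 2). In both results all directions and step sizes are unique, so no tie-breaking is involved.

The main difficulty is that $\Phi$ is given. We have no formula for the descent directions, and they need not depend continuously on the gradient.

In Section 2 we review the methods and earlier results. Section 3 contains the two constructions. In Section 4 we turn to iterative shrinkage and show that the condition $w_j\to\infty$ on the weights in [6] is necessary once non-linear operators are admitted, even if the whole functional is strictly convex (Theorem 3). A smoothing lemma is proved in the appendix.

## 2 Conditional Gradient Methods

Let $H$ be a real Hilbert space and $F:H\to\mathbf R$ continuously Fréchet differentiable. We consider
$$\min_{u\in H}\ J(u),\qquad J=F+\Phi,$$
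under the standing assumption of [6].

**Condition 1.** *The functional $\Phi:H\to\,]-\infty,\infty]$ is proper, convex and lower semi-continuous, and $\Phi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$.*

The sets $E_t=\{u:\Phi(u)\le t\}$ are then closed and bounded. For $y\in H$ we write $S(y)$ for the set of minimizers of $\Phi-\langle y,\cdot\rangle$.

### 2.1 The Generalized Method

The method of [6], see also [13] for finite dimensions, consists of the following steps.

1. Start from a point $u_0$ with $\Phi(u_0)<\infty$.
2. Pick $v_n\in S(-F'(u_n))$.
3. Pick a minimizer $s_n$ of $s\mapsto J(u_n+s(v_n-u_n))$ on $[0,1]$.
4. Set $u_{n+1}=u_n+s_n(v_n-u_n)$ and repeat from Step 2.

A point $u$ is *stationary* if $u\in S(-F'(u))$. Equivalently, the non-negative gap
$$\Psi(u)=\langle F'(u),u-v\rangle+\Phi(u)-\Phi(v),\qquad v\in S(-F'(u)),$$
vanishes. Suppose that $J$ is coercive and $F$ is bounded on bounded sets. The following is known.

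- **(U)** If $F'$ is uniformly continuous on bounded sets, then $\Psi(u_n)\to0$ [6, Lemma 5].
- **(C)** If all $E_t$ are compact, then $\Psi(u_n)\to0$, the sequence $\{u_n\}$ has a convergent subsequence, and all its cluster points are stationary [6, Theorem 1 and its proof]. If there is only one stationary point, the whole sequence converges to it [6, Corollary 1].

Later extensions to Banach spaces keep an assumption of type (U). Xu [18] treats convex $F$ with uniformly continuous derivative. Kunisch and Walter [11] analyze backtracking for a weak\*-to-strong continuous derivative satisfying a Lipschitz-type condition.

### 2.2 The Classical Method

If $\Phi$ is the indicator functional of a closed, bounded and convex set $U$, one obtains the method of Frank and Wolfe [10], see also [9].

Two kinds of counterexamples are closest to ours. Nesterov [14] showed that the method may fail to minimize a convex function which is not differentiable. Bolte, Combettes and Pauwels [3], building on [4], constructed smooth convex problems in the plane for which the iterates do not converge, although the values tend to the minimum. We share with [3, 4] the strategy of prescribing a trajectory and interpolating a functional afterwards. A related phenomenon is the divergence of a greedy algorithm in a smooth Banach space [12].

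In these works the set or the space is designed together with the example. Here it is arbitrary, but a special case shows what we have to look for.

*Example 1.* Let $\{e_n\}$ be orthonormal, let $U$ be the closed convex hull of the $e_n$, and put $g_n=e_{n-1}+e_n-e_{n+1}$. The functional $\langle g_n,\cdot\rangle$ is minimized over $U$ only at $e_{n+1}$, and it is constant on the segment $[e_{n-1},e_n]$. A convex functional with gradients $g_n$ at the points $e_n$ can therefore lead the method from vertex to vertex with almost no descent. Its gradient has to change ever more rapidly near $e_n$, but this does not conflict with smoothness, since the $e_n$ have no cluster point.

### 2.3 Iterative Shrinkage

Let $\{\varphi_j\}$ be an orthonormal basis of a separable, infinite-dimensional $H$, and let $w_j\ge0$ and $1\le p\le2$. For an operator $K:H\to H$ and data $f$, consider
$$J(u)=D(u)+R(u),\qquad D(u)=\frac{\|K(u)-f\|^2}2,\qquad R(u)=\sum_jw_j|\langle u,\varphi_j\rangle|^p.\tag{1}$$
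Following [6], we choose $\lambda>0$ and split $J$ into
$$F(u)=D(u)-\frac\lambda2\|u\|^2,\qquad\Phi(u)=\frac\lambda2\|u\|^2+R(u).\tag{2}$$
Then $v_n$ is the unique solution of
$$\lambda(u_n-v_n)-D'(u_n)\in\partial R(v_n),\tag{3}$$
and the step size $s_n=1$ gives the iterative shrinkage method.

For linear $K$ with $\|K\|^2<\lambda$, that method converges in norm as soon as $\inf_jw_j>0$ [8]. In contrast, (C) needs $w_j\to\infty$ but admits non-linear $K$. Non-linear operators with $\inf_j w_j>0$ are treated in [15] under additional assumptions on $K$. For convex $D$, see also [17], where uniform continuity of $D'$ on weakly compact sets is assumed.

## 3 Non-Convergence Analysis

Throughout this section, $\Phi$ satisfies Condition 1.

### 3.1 Shift-Invariant Sequences of Directions

We first collect some standard properties of Step 2.

**Lemma 1.** *The sets $S(y)$ are non-empty. If $y$ ranges over a bounded set, then $\|v\|$ and $|\Phi(v)|$ are uniformly bounded for $v\in S(y)$. Moreover, $\langle y-y',v-v'\rangle\ge0$ for $v\in S(y)$ and $v'\in S(y')$, and $S(y)$ is a singleton for a dense set of $y$.*

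*Proof.* Minimizers exist by weak lower semi-continuity and superlinear growth. In particular, $\Phi$ has a minimum. For a fixed $x$ with $\Phi(x)<\infty$ and $v\in S(y)$ we have
$$\min\Phi\le\Phi(v)\le\Phi(x)+\|y\|(\|v\|+\|x\|),$$
which gives the bounds. Finally, $S=\partial\Phi^*$, where the conjugate $\Phi^*$ is finite, convex and continuous. Subdifferentials are monotone, and a continuous convex function on a Hilbert space is differentiable on a dense set [2]. $\square$

Since nothing more is known about $S$, we use Ramsey's theorem [16]: if the $k$-element subsets of an infinite set are colored with finitely many colors, then there is an infinite subset all of whose $k$-element subsets have the same color. The idea of stabilizing vectors in this way comes from the theory of spreading models [7, 1].

**Lemma 2.** *Let $\{h_i\}_{i\ge1}$ be orthonormal. Let $v(I)\in H$ and $\pi(I)\in\mathbf R$ be bounded functions of the $k$-element sets $I=\{i_1>\dots>i_k\}\subset\mathbf N$. Then there are $b\in\mathbf R^k$ and $\bar\pi\in\mathbf R$ with the following property. For every $\eta>0$ there is an infinite set $N\subset\mathbf N$ such that, for all $I\subset N$, $1\le j\le k$ and $l\in N\setminus I$,*
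$$|\langle h_{i_j},v(I)\rangle-b_j|\le\eta,\qquad|\langle h_l,v(I)\rangle|\le\eta,\qquad|\pi(I)-\bar\pi|\le\eta.$$

*Proof.* Let $\|v(I)\|\le C$ and fix $\eta$. Color $I$ by the cell of a grid of mesh $\eta$ which contains the vector $\big((\langle h_{i_j},v(I)\rangle)_j,\pi(I)\big)$. Ramsey's theorem gives an infinite set on which the first and third estimates hold, with $b$ and $\bar\pi$ depending on $\eta$.

Next, fix a position $m\in\{1,\dots,k+1\}$. Call a $(k+1)$-element set $I'$ *bad* if its $m$-th largest element $l$ satisfies $|\langle h_l,v(I'\setminus\{l\})\rangle|>\eta$. We pass to an infinite subset $N$ in which either all such sets are bad or none is.

The first case is impossible. We can choose $I\subset N$ such that more than $C^2/\eta^2$ elements $l\in N\setminus I$ take position $m$ in $I\cup\{l\}$, and then $v(I)$ would violate Bessel's inequality. Treating the $k+1$ positions in turn yields the second estimate.

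Finally, a cluster point of the bounded family $(b,\bar\pi)$ as $\eta\to0$ works for all $\eta$. $\square$

For a non-empty bounded set $E$, the Hausdorff measure of non-compactness can be written as
$$\chi(E)=\inf_V\ \sup_{x\in E}\ \operatorname{dist}(x,V),$$
where $V$ runs over the finite-dimensional subspaces. A closed bounded set is compact if and only if $\chi(E)=0$.

**Lemma 3.** *Let $0<\kappa<\chi(E)$. There are an orthonormal sequence $\{h_i\}$ and points $x_i\in E$ such that*
$$\langle h_i,x_i\rangle\ge\chi(E)-\kappa,\qquad|\langle h_l,x_i\rangle|\le\kappa\quad(l\ne i),\qquad\sum_i\langle h_i,x\rangle^2\le(\chi(E)+\kappa)^2\quad(x\in E).$$

*Proof.* Choose a finite-dimensional $V_0$ with $\operatorname{dist}(x,V_0)\le\chi(E)+\kappa$ on $E$. Given $V_{i-1}$, pick $x_i\in E$ with $\operatorname{dist}(x_i,V_{i-1})\ge\chi(E)-\kappa$. Let $h_i$ be the normalized component of $x_i$ orthogonal to $V_{i-1}$, and put $V_i=V_{i-1}+\mathbf Rh_i$. This gives the first and third properties. The second holds along a subsequence by Lemma 2 with $k=1$. $\square$

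The next lemma is the basis of both constructions. If the gradients are approximately shifts of one profile $a$, we can arrange that the directions are approximately shifts of one profile $b$.

**Lemma 4.** *Let $0<\kappa<\chi(E_t)$ and take $\{h_i\}$ from Lemma 3 for $E=E_t$. Let $a=(a_j)_{j\in\mathbf Z}$ have finite support $P\subset\{0,1,2,\dots\}$, with $a_0>0$. Then there is a sequence $b$, vanishing outside $P$, such that with $c_k=\sum_ja_{j+k}b_j$,*
$$a_jb_j\ge0\ \text{ for all }j,\qquad c_0\ge a_0\chi(E_t)-\kappa\|a\|_1-(t-\min\Phi).\tag{4}$$
*Moreover, for every $\eta>0$ there are a subsequence $\{e_l\}_{l\ge-3-\max P}$ of $\{h_i\}$ and vectors $y_n,v_n$, $n\ge-3$, such that for all $l,m,n$:*

1. *$S(y_n)=\{v_n\}$,*
2. *the norms $\|y_n-\sum_ja_je_{n-j}\|$ are at most $\eta$ and tend to zero,*
3. *$|\langle e_l,v_n\rangle-b_{n-l}|\le\eta$,*
4. *$|\langle y_m,v_n\rangle-c_{m-n}|\le\eta$ and $|\Phi(v_m)-\Phi(v_n)|\le\eta$.*

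*Proof.* Label the elements of each $|P|$-element set $I\subset\mathbf N$ as $(i_j)_{j\in P}$, decreasing in $j$. By Lemma 1 we can choose $y(I)$ within distance $1/\min I$ of $\sum_{j\in P}a_jh_{i_j}$ such that $S(y(I))$ consists of one point $v(I)$. Lemma 2 with $\pi(I)=\Phi(v(I))$ defines $(b_j)_{j\in P}$.

For $\eta'>0$ take the set $N$ of Lemma 2 and remove its elements below $1/\eta'$. Enumerate the rest increasingly as $\nu_l$, $l\ge-3-\max P$, and put
$$e_l=h_{\nu_l},\qquad I_n=\{\nu_{n-j}:j\in P\},\qquad y_n=y(I_n),\qquad v_n=v(I_n).$$
Properties 1–3 hold with error $\eta'$, and $|\Phi(v_m)-\Phi(v_n)|\le2\eta'$. Uniformly in $m$ and $n$,
$$\langle y_m,v_n\rangle=\sum_ja_jb_{n-m+j}+O(\eta')=c_{m-n}+O(\eta').$$
So properties 1–4 hold if $\eta'$ is small enough.

For $j\in P$, choose $I,I'\subset N$ which differ only in the element labeled $j$, equal to $i$ and $i'$ respectively. By monotonicity,
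$$0\le\langle y(I)-y(I'),v(I)-v(I')\rangle=a_j\langle h_i-h_{i'},v(I)-v(I')\rangle+O(\eta')=2a_jb_j+O(\eta').$$
Comparing $v_0$ with the point $x_{\nu_0}\in E_t$ from Lemma 3 gives
$$\langle y_0,v_0\rangle-\min\Phi\ \ge\ \langle y_0,x_{\nu_0}\rangle-t\ \ge\ a_0\chi(E_t)-\kappa\|a\|_1-t-O(\eta').$$
As $b$ does not depend on $\eta'$, the limit $\eta'\to0$ proves (4). $\square$

### 3.2 General $\Phi$ and Non-Convex $F$

We want the method to move from $v_{n-1}$ to $v_n$ and to find the gradient $-y_{n+1}$ there. The line-search can stop at $v_n$ if $\langle y_{n+1}-y_n,v_n-v_{n-1}\rangle>0$. By Lemma 4 this amounts to
$$\sum_j(2a_{j+1}-a_j-a_{j+2})\,b_j>0.$$
We know little about $b$. We therefore choose $a$ such that the bracket equals $a_j/3$ on the support of $a$, up to a truncation error. Gaps in the support make this possible.

**Lemma 5.** *Suppose that some $E_t$ is not compact. Then there are $r>0$ and bounded sequences $\{y_n\},\{v_n\}$, $n\ge-2$, with $S(y_n)=\{v_n\}$, such that for $n\ge-1$*
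$$\langle y_{n+1}-y_n,v_n-v_{n-1}\rangle>0,\tag{5}$$
$$\langle y_n,v_n-v_{n-1}\rangle+\Phi(v_{n-1})-\Phi(v_n)\ge\tfrac14,\tag{6}$$
$$\operatorname{dist}(z,[v_{n-1},v_n])\ge3r.\tag{7}$$
*Here $z$ is any $v_m$ with $m\notin\{n-1,n\}$, or any weak cluster point of $\{v_m\}$.*

*Proof.* Let $\chi=\chi(E_t)$ and $\kappa=\chi/30$. Choose $M>0$ with $M\chi/2\ge1+t-\min\Phi$. Let $C$ bound $\|v\|$ for all $v\in S(y)$ with $\|y\|\le15M+1$. Define
$$a_{3i}=M\big(-\tfrac89\big)^i,\qquad a_{3i+1}=\tfrac23M\big(-\tfrac89\big)^i\qquad(0\le i\le k),$$
and $a_j=0$ otherwise, where $k$ is so large that $C|a_{3k+1}|\le\frac18$.

We have $\|a\|_1\le15M$ regardless of $k$. Hence Lemma 4 gives a sequence $b$ with $c_0\ge1$. Letting $\eta\to0$ in property 3 shows $|b_j|\le C$.

For $j\in P\setminus\{3k+1\}$ one checks that $2a_{j+1}-a_j-a_{j+2}=a_j/3$. For $j=3k+1$ this expression equals $-a_j$. Therefore
$$2c_1-c_0-c_2=\tfrac13c_0-\tfrac43a_{3k+1}b_{3k+1}\ge\tfrac16.$$
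For $j\in P$, the difference $a_j-a_{j+1}$ is either $a_j/3$ or $a_j$. Since $a_jb_j\ge0$, we also get $c_0-c_1\ge\frac13c_0\ge\frac13$. By property 4, the left-hand sides of (5) and (6) are at least $\frac16-4\eta$ and $\frac13-3\eta$. Both claims follow for $\eta\le\frac1{50}$.

For (7), consider the shifts $b^n=(b_{n-l})_{l\in\mathbf Z}$ in $\ell^\infty$. They are linearly independent because $b\neq0$ has finite support. So the segment $[b^{n-1},b^n]$ has positive distance from $0$ and from each $b^m$ with $m\notin\{n-1,n\}$. These distances are invariant under a common shift, and they are at least $\|b\|_\infty$ when $|m-n|$ is large. Hence they are all at least $5r$ for some $r>0$ depending only on $b$.

Now take $\eta=\min\{r,\frac1{50}\}$. The linear map $x\mapsto(\langle e_l,x\rangle)_l$, extended by zeros, has norm one from $H$ to $\ell^\infty$. By property 3 it maps $v_n$ to within $\eta$ of $b^n$, and every weak cluster point to within $\eta$ of $0$. This gives (7). $\square$

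It remains to fit a functional to these data.

**Theorem 1.** *Let $\Phi$ satisfy Condition 1 and suppose that some $E_t$ is not compact. Then there are a Lipschitz continuous $F\in C^\infty(H)$ and a starting point $u_0$ with the following properties. The functional $J=F+\Phi$ is coercive and has a unique minimizer. All directions and step sizes of the generalized conditional gradient method are unique, $s_n=1$, and*
$$\Psi(u_n)\ge\tfrac14,\qquad J(u_n)\ge\min J+1\qquad\text{for all }n.$$
*No subsequence of $\{u_n\}$ converges in norm, and no weak cluster point is stationary. Every starting point in a neighborhood of $u_0$ at which $\Phi$ is finite produces the same iterates $u_1,u_2,\dots$*

*Proof.* With the sequences of Lemma 5, put $u_*=v_{-2}$ and $u_n=v_{n-1}$ for $n\ge0$. By (7), these points have mutual distance at least $3r$.

Let $\gamma_n=2^{-n}$ and $B=\sup_n\|y_n-y_{n-1}\|$. By mollifying $\tau\mapsto\max\{B\tau-\gamma_n/4,0\}$ we obtain a smooth $B$-Lipschitz majorant $\rho_n$ of this function which vanishes near $0$. Define
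$$\begin{aligned}G(x)&=2-\Phi(u_*)-\langle y_{-2},x-u_*\rangle,\\ A_n(x)&=\gamma_n-\Phi(u_n)-\langle y_n,x-u_n\rangle+\rho_n(\|x-u_n\|).\end{aligned}$$
Since $S(y_{-2})=\{u_*\}$, we have $G+\Phi\ge2$, with equality only at $u_*$. Since $u_n\in S(y_{n-1})$, we have for all $x$
$$(A_n+\Phi)(x)\ \ge\ \gamma_n-\langle y_n-y_{n-1},x-u_n\rangle+\rho_n(\|x-u_n\|)\ \ge\ \tfrac34\gamma_n.\tag{8}$$

Let $\zeta:H\to[0,1]$ be a smooth radial cut-off which equals $1$ for $\|x\|\le r/2$ and $0$ for $\|x\|\ge r$. Set
$$F(x)=G(x)-3\zeta(x-u_*)+\sum_{n\ge0}\zeta(x-u_n)\big(A_n(x)-G(x)\big).$$
The balls of radius $r$ around $u_*,u_0,u_1,\dots$ have mutual distance at least $r$. On the $n$-th ball, $A_n-G$ and its gradient are bounded independently of $n$. Hence $F$ is $C^\infty$ and Lipschitz, and $J$ is coercive.

On the ball around $u_*$ we have $J\ge-1$, with equality exactly at $u_*$. Elsewhere $J>0$ by (8). So $u_*$ is the unique minimizer.

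By construction, $J(u_n)=\gamma_n$ and $F'(u_n)=-y_n$. Step 2 therefore returns $v_n=u_{n+1}$, and $\Psi(u_n)\ge\frac14$ by (6).

For the line-search, consider $x=u_n+s(u_{n+1}-u_n)$ with $0\le s<1$. By (7), $J(x)$ is a convex combination of $(G+\Phi)(x)$, $(A_n+\Phi)(x)$ and $(A_{n+1}+\Phi)(x)$. The first two values exceed $\gamma_{n+1}$. For the third, (8) and (5) give
$$(A_{n+1}+\Phi)(x)\ge\gamma_{n+1}+(1-s)\langle y_{n+1}-y_n,u_{n+1}-u_n\rangle>\gamma_{n+1}.$$
Thus $s_n=1$ is the only solution in Step 3, and the method generates $\{u_n\}$.

This sequence is $3r$-separated, so it has no convergent subsequence. Near a weak cluster point $z$ we have $F=G$ by (7). Hence $S(-F'(z))=\{u_*\}$, and $z\ne u_*$ is not stationary.

Finally, let $u$ be close to $u_0$. Then $F'(u)=-y_0$, the segment $[u,u_1]$ meets only the balls around $u_0$ and $u_1$, and $\langle y_1-y_0,u_1-u\rangle>0$. The same argument shows that the successor of $u$ is $u_1$. $\square$

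*Remark 1.* In this generality, $F$ cannot be required to be convex. Let $\Phi=\frac12\|\cdot\|^2$, let $F$ be convex, Lipschitz and $C^1$, and let $u_*$ be the minimizer. Then $u_{n+1}=u_n-s_nJ'(u_n)$, and strong convexity gives $\|u_{n+1}-u_n\|^2\le2(J(u_n)-J(u_{n+1}))$. The standard estimate
$$\|u_{n+1}-u_*\|^2\le\|u_n-u_*\|^2-2s_n(J(u_n)-\min J)+\|u_{n+1}-u_n\|^2$$
shows that $\sum_ns_n(J(u_n)-\min J)<\infty$. If the values stayed away from the minimum, then $\sum_ns_n<\infty$, and $u_n$ would converge to a point with non-zero gradient. This is impossible, since near such a point the line-search decreases $J$ by a fixed amount.

### 3.3 Constrained Problems and Convex $F$

For indicator functionals the obstruction of Remark 1 never occurs. Cut-offs destroy convexity, so we replace them by a smooth maximum, which is constructed in the appendix.

**Lemma 6.** *Let $A_i\in C^\infty(H)$, $i\in\{*,0,1,2,\dots\}$, be $L$-Lipschitz, and let $\varepsilon_i>0$ with $\varepsilon_n\to0$. Assume that $\limsup_nA_n(x)<A_*(x)$ for every $x\in H$. Then there is an $L$-Lipschitz $A\in C^\infty(H)$ such that:*

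1. *$A\ge A_i$ for all $i$.*
2. *If $A_j(x)+\varepsilon_j\le A_i(x)$ for all $j\ne i$, then $A(x)=A_i(x)$ and $A'(x)=A_i'(x)$.*
3. *If $R:H\to\,]-\infty,\infty]$ is convex and all $A_i+R$ are strictly convex on the domain of $R$, then so is $A+R$.*

We will also use the function $q(x)=\sqrt{1+\|x\|^2}-1$. It is smooth, strictly convex and $1$-Lipschitz, and satisfies $q(0)=0$, $q'(0)=0$ and $0<q(x)\le\|x\|$ for $x\ne0$.

As in Example 1, we make each new gradient orthogonal to the preceding step. Adjusting the gradient for this purpose could change the next direction uncontrollably. Instead, we fix all gradients in advance and adjust an earlier step size.

**Lemma 7.** *Let $U$ be closed, bounded and convex with $\chi(U)=1$, and let $\delta=10^{-3}$. There are $g_n\rightharpoonup0$ with $\|g_n\|\le\frac32$ and points $u_n,v_n\in U$, $n\ge-2$, such that for $n\ge0$:*

1. *$v_n$ is the only minimizer of $\langle g_n,\cdot\rangle$ on $U$, and $u_{n+1}=u_n+s_n(v_n-u_n)$ with $s_n\in[\frac13,\frac23]$.*
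2. *$\langle g_n,u_{n-1}\rangle=\langle g_n,v_{n-1}\rangle=\langle g_n,u_n\rangle\ge0.9\,\delta$.*
3. *$\langle g_n,u_m\rangle\le0.01\,\delta$ for all $m\ge-2$ with $m\notin\{n-1,n\}$.*

*Moreover, $u_{-2}$ is not a weak cluster point of $\{u_n\}$.*

*Proof.* Apply Lemma 4 to the indicator functional of $U$ with
$$t=0,\qquad\kappa=\delta^2/2,\qquad(a_0,a_1,a_2)=(1,-\delta,-2\delta).$$
By (4), $c_0\ge1-2\kappa$. The last estimate of Lemma 3 and property 3 of Lemma 4, with $\eta\to0$, give $\|b\|_2\le1+\kappa$. Consequently,
$$\|b-a\|_2^2\le(1+\kappa)^2-2(1-2\kappa)+1+5\delta^2\le9\delta^2,$$
so that $|b_0-1|\le3\delta$, $|b_1|\le4\delta$ and $|b_2|\le5\delta$. Apart from $c_0$, the only possibly non-zero $c_k$ are
$$c_2=-2\delta b_0,\qquad c_1=-\delta(b_0+2b_1),\qquad c_{-1}=b_1-\delta b_2,\qquad c_{-2}=b_2.$$

Take $\eta=0.01\,\delta$ and $g_n=-y_n$. Then $g_n\rightharpoonup0$, $\|g_n\|\le\frac32$, and
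$$\langle g_n,v_m\rangle\in\begin{cases}[1.9\,\delta,\ 2.1\,\delta]&m=n-2,\\ [0.9\,\delta,\ 1.1\,\delta]&m=n-1,\\ ]-\infty,\ -0.9]&m=n,\\ [-6\delta,\ 6\delta]&m=n+1,\ n+2,\\ [-\eta,\ \eta]&|m-n|\ge3.\end{cases}\tag{9}$$

Put $u_{-2}=v_{-3}$. Suppose that $u_n$ is a convex combination of $v_{-3},\dots,v_{n-1}$. Then $|\langle g_{n+2},u_n\rangle|\le\eta$, and (9) shows that
$$s_n=\frac{\langle g_{n+2},v_{n+1}-u_n\rangle}{\langle g_{n+2},v_n-u_n\rangle}\in\Big[\frac{0.89}{2.11},\frac{1.11}{1.89}\Big]\subset\Big[\frac13,\frac23\Big].$$
The point $u_{n+1}=u_n+s_n(v_n-u_n)$ satisfies $\langle g_{n+2},u_{n+1}\rangle=\langle g_{n+2},v_{n+1}\rangle$. This defines the sequence and gives claim 1. Claim 2 follows because $u_n\in[u_{n-1},v_{n-1}]$.

For $m\le n-2$, claim 3 follows from the last line of (9). For the later iterates we obtain successively
$$\begin{aligned}\langle g_n,u_{n+1}\rangle&\le\delta-0.3\le-0.29,\\ \langle g_n,u_{n+2}\rangle&\le-0.29/3+4\delta\le-0.09,\\ \langle g_n,u_{n+3}\rangle&\le-0.03+4\delta<0.\end{aligned}$$
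Every further iterate is a convex combination of $u_{n+3}$ and points $v_m$ with $m\ge n+3$. This proves claim 3.

Finally, $\langle e_{-3},u_{-2}\rangle\ge b_0-\eta>0.9$, whereas $|\langle e_{-3},v_m\rangle|\le\eta$ for $m\ge0$. The point $u_n$ is a convex combination of $u_0,v_0,\dots,v_{n-1}$ in which $u_0$ has weight at most $(2/3)^n$. Hence every weak cluster point $z$ satisfies $|\langle e_{-3},z\rangle|\le\eta$. $\square$

Together, the two lemmas give our second main result.

**Theorem 2.** *Let $U\subset H$ be closed, bounded, convex and not compact. Then there are a strictly convex, $1$-Lipschitz $F\in C^\infty(H)$ and $u_0\in U$ such that the conditional gradient method with exact line-search has unique directions and step sizes and satisfies*
$$\Psi(u_n)\ \ge\ F(u_n)-\min_UF\ \ge\ \frac{\chi(U)}{3000}\qquad\text{for all }n.$$
*No subsequence of $\{u_n\}$ converges in norm, and no weak cluster point is stationary.*

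*Proof.* First let $\chi(U)=1$ and use Lemma 7. Put $u_*=u_{-2}$, $\Delta=1+\operatorname{diam}U$ and $\gamma_n=4^{-n}\delta/100$, and define
$$\begin{aligned}A_n(x)&=\gamma_n+\langle g_n,x-u_n\rangle+\frac{\gamma_n}\Delta\,q(x-u_n),&\varepsilon_n&=\gamma_n,\\ A_*(x)&=-0.7\,\delta+\frac{0.1\,\delta}\Delta\,q(x-u_*),&\varepsilon_*&=\delta/2.\end{aligned}$$
These functionals are strictly convex and $2$-Lipschitz. Since $g_n\rightharpoonup0$, we have $\limsup_nA_n(x)\le-0.9\,\delta<A_*(x)$. Let $F$ be the functional given by Lemma 6. It is strictly convex by property 3 with $R=0$.

By claims 2 and 3 of Lemma 7,
$$\begin{aligned}A_{n+1}(u_n)+\varepsilon_{n+1}&\le3\gamma_{n+1}<\gamma_n&&(n\ge0),\\ A_m(u_n)+\varepsilon_m&\le3\gamma_m-0.89\,\delta<-0.7\,\delta&&(n\ge-2,\ m\ge0,\ m\notin\{n,n+1\}).\end{aligned}$$
Also $A_*+\varepsilon_*<0$ on $U$. Lemma 6 therefore yields
$$F(u_n)=\gamma_n,\quad F'(u_n)=g_n\quad(n\ge0),\qquad F(u_*)=-0.7\,\delta.$$
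Since $F\ge A_*$, the point $u_*$ is the unique minimizer. By convexity it is the only stationary point.

At $u_n$, Step 2 returns $v_n$. On $[u_n,v_n]$ the functional $\langle g_{n+1},\cdot\rangle$ is constant, so $u_{n+1}$ is the only minimizer of $A_{n+1}$ on this segment. As $F\ge A_{n+1}$ with equality at $u_{n+1}$, it is also the only minimizer of $F$ there. Thus the method generates $\{u_n\}$, and $F(u_n)-\min_UF\ge0.7\,\delta$.

A norm convergent subsequence would contradict $g_n\rightharpoonup0$ and $\langle g_n,u_n\rangle\ge0.9\,\delta$. By Lemma 7, $u_*$ is not a weak cluster point.

For general $\chi=\chi(U)$, carry out the construction on $U/\chi$ and pass to $x\mapsto\frac\chi2F(x/\chi)$. This functional is $1$-Lipschitz, the iterates are multiplied by $\chi$, and the error is at least $0.35\,\delta\chi\ge\chi/3000$. The bound $\Psi(u_n)\ge F(u_n)-\min_UF$ follows from convexity. $\square$

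In particular, Theorem 2 applies to the unit ball of any infinite-dimensional $H$ and to the box $\{|u|\le1\}\subset L^2(\Omega)$ of [6, Example 1]. Combining (C) with Theorems 1 and 2, we obtain a characterization.

**Corollary 1.** *For $\Phi$ satisfying Condition 1 and the method with exact line-search, the following are equivalent.*

1. *All sets $E_t$ are compact.*
2. *For every $F\in C^1(H)$ which is bounded on bounded sets and makes $J$ coercive, every generated sequence satisfies $\Psi(u_n)\to0$ and has a subsequence converging to a stationary point.*
3. *For every Lipschitz $F\in C^\infty(H)$ and every starting point, some generated sequence satisfies $\inf_n\Psi(u_n)=0$ or has a stationary weak cluster point.*

*If $\Phi$ is an indicator functional, statement 3 may be restricted to strictly convex $F$.*

*Remark 2.* In our examples $F'$ is bounded and locally Lipschitz. By (U), it cannot be uniformly continuous on bounded sets. The examples also depend on the step size rule. Since $J(u_n)-J(u_{n+1})\to0$ while $s_n\Psi(u_n)$ stays away from zero, the exact steps eventually violate the Armijo condition of [6, Remark 2]. Our results make no claim about that rule.

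## 4 Application to Non-Linear Inverse Problems

We return to problem (1). If the weights do not tend to infinity, Theorem 1 applies to the functional $\Phi$ in (2), but it gives a non-convex $J$. The explicit form of $\Phi$ allows us to make $J$ strictly convex.

**Lemma 8.** *Let $1\le p\le2$, $\lambda>0$, $w_j\ge0$ and $\liminf_jw_j<\infty$. There are a Lipschitz $D\in C^\infty(H)$, bounded from below, and a starting point such that $J=D+R$ is coercive and strictly convex on its domain, and the method with the splitting (2) satisfies*
$$s_n=1,\qquad\inf_nJ(u_n)>\min J,\qquad u_n\rightharpoonup0,\qquad J(0)>\min J.$$
*All directions and step sizes are unique. For $p=1$, the functional $D$ is convex.*

*Proof.* Choose distinct basis vectors $e_j$, $j\ge-2$, whose weights $\omega_j$ satisfy $|\omega_j-\omega|\le\lambda/16$ for some $\omega\ge0$. We write $x_j=\langle x,e_j\rangle$. Fix $a\ge1$ with $(2-p)\omega a^p\le\lambda a^2/4$, and put
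$$u_n=a(e_n+e_{n+1}),\quad\beta_j=\lambda a+p\omega_ja^{p-1},\quad\sigma=\inf_ja\beta_j,\quad\mu=\frac{\lambda a^2}2,\quad\gamma_n=\frac{4^{-n}\mu}{12}.$$
Since $a\beta_j-R(u_n)\ge\lambda a^2-(2-p)\omega a^p-\lambda a^p/4\ge\mu$, we have
$$0\le R(u_n)\le\sigma-\mu.\tag{10}$$

We first remove almost all curvature from $|t|^p$ on $[0,a]$. For $p=1$ let $r_n(t)=|t|-t$. For $p>1$ let $r_n(t)=|t|^p-\psi_n(t)$, where
$$\psi_n(0)=\psi_n'(0)=0,\qquad\psi_n''(t)=\zeta_n(t)\,p(p-1)|t|^{p-2},$$
and $\zeta_n$ is smooth with values in $[0,1]$ and compact support in $]0,a[$. We choose $\zeta_n$ equal to $1$ on so large an interval that
$$(\omega_{n-1}+\omega_n+\omega_{n+1})\,a\,r_n'(a)\le\gamma_n/2.$$
For $p=1$ this holds trivially.

Put $\tilde r_n(t)=r_n(t)-r_n(a)-r_n'(a)(t-a)$. Both $r_n$ and $\tilde r_n$ are convex, non-negative and at most $a\,r_n'(a)$ on $[0,a]$, and $r_n(0)=\tilde r_n(a)=\tilde r_n'(a)=0$. Each differs from $|t|^p$ by a smooth function whose derivative is bounded independently of $n$.

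Now define
$$\begin{aligned}A_n(x)={}&\gamma_n+\beta_n(x_n-a)-\beta_{n+2}x_{n+2}+\frac{\gamma_n}{4a}\,q(x-u_n)\\&+\omega_{n-1}\big(r_n(x_{n-1})-|x_{n-1}|^p\big)+\sum_{j=n}^{n+1}\omega_j\big(\tilde r_n(x_j)-|x_j|^p\big),\\ A_*(x)={}&-\sigma+\frac\mu2+\kappa\,q(x)+\kappa\log\big(1+\exp(-2(\omega_{-2}+1)x_{-2}/\kappa)\big),\end{aligned}$$
where $\kappa=\mu/(8a+4)$. Let $\varepsilon_n=\gamma_n$ and $\varepsilon_*=\mu/4$. These functionals are smooth and uniformly Lipschitz. Each $A_i+R$ is strictly convex on the domain of $R$, and for $p=1$ each $A_i$ is strictly convex itself.

The set $X=\{0,u_0,u_1,\dots\}$ has diameter $2a$, and direct evaluation gives
$$\begin{gathered}(A_n+R)(u_n)=\gamma_n,\qquad(A_{n+1}+R)(u_n)\le2\gamma_{n+1},\\ A_n(x)\le2\gamma_n-\sigma\quad(x\in X,\ x_n=0),\qquad A_*(x)\le-\sigma+\tfrac34\mu\quad(x\in X).\end{gathered}\tag{11}$$
For fixed $x\in H$ the coefficients $x_j$ tend to zero, so $A_n(x)-A_n(0)\to0$. Hence $\limsup_nA_n(x)\le-\sigma<A_*(x)$.

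Let $D$ be the functional given by Lemma 6. It has the asserted convexity properties. Since $D\ge A_*$, it is coercive and bounded from below. By (10) and (11), $A_j(u_n)+\varepsilon_j\le A_n(u_n)$ for all $j\ne n$. Thus $J(u_n)=\gamma_n$ and $D'(u_n)=A_n'(u_n)$, which gives
$$\lambda(u_n-u_{n+1})-D'(u_n)=\xi\,\omega_{n-1}e_{n-1}+pa^{p-1}(\omega_{n+1}e_{n+1}+\omega_{n+2}e_{n+2}),$$
with $\xi=1$ for $p=1$ and $\xi=0$ otherwise. The right-hand side belongs to $\partial R(u_{n+1})$, so $v_n=u_{n+1}$ by (3).

For $x\in[u_n,u_{n+1}]$ we have $x_{n+1}=a$ and $x_{n+3}=0$, and therefore
$$J(x)\ge(A_{n+1}+R)(x)\ge\gamma_{n+1}+\frac{\gamma_{n+1}}{4a}\,q(x-u_{n+1}).$$
So $s_n=1$ is the only solution of the line-search. The method generates $\{u_n\}$, which tends weakly to $0$.

Finally, (11) gives $A_n(0)+\varepsilon_n\le A_*(0)-\mu/4$ for all $n$. By the uniform Lipschitz bound, $D=A_*$ near $0$. Hence $J(0)\le-\mu/4$, while $J(u_n)>0$. The directional derivative of $J$ at $0$ along $e_{-2}$ is at most $-1$, so $0$ is not the minimizer. $\square$

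**Theorem 3.** *Let $1\le p\le2$, $\lambda>0$ and $w_j\ge0$. The following are equivalent.*

1. *$w_j\to\infty$.*
2. *For every $f\in H$ and every Lipschitz continuous $C^\infty$ operator $K:H\to H$ for which the functional (1) is coercive and strictly convex on its domain, the generalized conditional gradient method with exact line-search and the splitting (2) converges in norm to the minimizer from every starting point.*

*If statement 1 fails, then there are such $K$ and $f$ and a starting point for which the method coincides with iterative shrinkage, its values stay away from the minimum, and its iterates converge weakly to a point which is not the minimizer. For $p=1$, the discrepancy $\|K(\cdot)-f\|^2$ can be chosen convex.*

*Proof.* If $w_j\to\infty$, the sets $E_t$ are compact. Indeed, $\|u\|\le C$ on $E_t$ for some $C$, and for large $k$
$$\sum_{j>k}|\langle u,\varphi_j\rangle|^2\le\frac{C^{2-p}\,t}{\inf_{j>k}w_j}\qquad(u\in E_t).$$
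At a stationary point all directional derivatives of $J$ are non-negative. By strict convexity, the minimizer is therefore the only stationary point. Statement 2 now follows from (C).

Otherwise, take $D$ from Lemma 8 and add a constant so that $D\ge1$. The operator $K(u)=\sqrt{2D(u)}\,\varphi_1$ is smooth and Lipschitz, and $D=\frac12\|K(\cdot)-f\|^2$ for $f=0$. $\square$

*Remark 3.* For linear $K$, the condition $w_j\to\infty$ can be weakened, as [8] shows. By Theorem 3, this improvement does not carry over to the non-linear setting of [6, Remark 5]. Some additional assumption on $K$, as in [15], is unavoidable.

## 5 Summary

We have determined the functionals $\Phi$ for which the convergence theorem of [6] holds: among those satisfying Condition 1, they are exactly the ones with compact sub-level sets. For any other $\Phi$, Ramsey's theorem provides an almost shift-invariant sequence of directions, along which a smooth Lipschitz functional leads the method with exact line-search without approaching stationarity.

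For constrained problems this functional can be chosen strictly convex and $1$-Lipschitz, with an error of at least a fixed multiple of the measure of non-compactness. For iterative shrinkage with $1\le p\le2$ and smooth Lipschitz non-linear operators, the condition $w_j\to\infty$ is necessary and sufficient for convergence on all coercive, strictly convex problems.

## A Appendix

### A.1 A smooth maximum of countably many functionals

The construction adapts Kuiper's smooth norm on $c_0$, see [5].

*Proof of Lemma 6.* Let $\theta\in C^\infty(\mathbf R)$ be convex, with $\theta=0$ on $]-\infty,-1]$, $\theta'>0$ on $]-1,\infty[$ and $\theta(0)=1$. Put
$$\Theta(x,t)=\sum_i\theta\Big(\frac{A_i(x)-t}{\varepsilon_i}\Big)\in[0,\infty].$$
This function is non-increasing in $t$.

Fix $x_0\in H$. By the assumptions there are $\sigma>0$ and $n_0$ such that
$$A_n(x)+\varepsilon_n\le A_*(x_0)-\sigma\qquad\text{for }n\ge n_0,\ \|x-x_0\|<\sigma.$$
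On the set $\{\|x-x_0\|<\sigma,\ t>A_*(x_0)-\sigma\}$, the function $\Theta$ is therefore a finite sum. It is smooth there, with $\partial_t\Theta<0$ wherever $\Theta>0$. Moreover, $\Theta(x_0,t)>1$ for $t<A_*(x_0)$, and $\Theta(x_0,t)=0$ for large $t$.

Hence $\Theta(x_0,t)=1$ has exactly one solution $t=A(x_0)$, and $A(x_0)\ge A_*(x_0)$. By the implicit function theorem, $A$ is of class $C^\infty$ and $A'(x)$ is a convex combination of the $A_i'(x)$. So $A$ is $L$-Lipschitz.

Each term of $\Theta(x,A(x))$ is at most $1$, which gives property 1. Under the hypothesis of property 2 we have $\Theta(x,A_i(x))=1$, so $A(x)=A_i(x)$. Then $A-A_i\ge0$ attains its minimum at $x$, and the gradients agree.

For property 3, let $x\ne x'$ lie in the domain of $R$ and let $0<s<1$. Put $z=(1-s)x+sx'$ and
$$t=(1-s)(A+R)(x)+s(A+R)(x')-R(z).$$
Strict convexity of $A_i+R$ gives
$$A_i(z)-t<(1-s)\big(A_i(x)-A(x)\big)+s\big(A_i(x')-A(x')\big).$$
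Since $\theta$ is convex and non-decreasing, each term of $\Theta(z,t)$ is at most the convex combination of the corresponding terms of $\Theta(x,A(x))$ and $\Theta(x',A(x'))$. The inequality is strict for every positive term. Hence $\Theta(z,t)<1$, which means $A(z)<t$. $\square$
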